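# Nearly optimal matrix-free preconditioning of operators with locally translation-invariant energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that local translation invariance, measured in the energy norm, suffices to precondition a positive definite operator that is available only through its action on vectors. Let $A$ act on a box of $N$ grid points in fixed dimension $d$, divided into $r$ equal cells. Suppose that translations by at most one cell, periodic or reflected at the boundary, increase energy by at most a constant factor. Given the cell size and bounds on the spectrum, we build a preconditioner with bounded condition number from $O(r\nu^{d+1}+\nu\log N)$ applications of $A$, with high probability. Here $\nu$ is the double logarithm of the ratio of the spectral bounds. No smoothness, decay, or low rank is assumed. On periodic cubes, $\Omega(r/\log^{3d}r)$ applications are necessary even to solve one linear system. We then prove data scalability for initial condition inversion in the periodic advection-diffusion equation. The flow may be any real-analytic incompressible field. The observation weight may change by a factor of two over distances $\log^{-2}(1/\alpha)$, where $\alpha$ is the regularization parameter. With $N$ Fourier modes as unknowns, the inverse problem is solved to fixed accuracy with $\operatorname{polylog}(N/\alpha)$ exact PDE solves, uniformly in the Péclet number.

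## 1. Introduction

We study Hermitian positive definite operators $A:l^2(\mathbf\Omega)\to l^2(\mathbf\Omega)$ whose energy, $\|f\|_A^2:=f^*Af$, is locally translation-invariant:
$$
\|T_hf\|_A\le\kappa\|f\|_A\qquad\text{for all } f \text{ and all } h\in\mathbb Z^d \text{ with } |h_i|\le \ell_i,\ i=1,\dots,d. \tag{1.1}
$$
Here $\mathbf\Omega$ is an $n_1\times\dots\times n_d$ box, $T_h$ is translation by $h$ (Section 1.3 specifies what happens at the boundary), and $1\le\ell_i\le n_i$ are integers. We call such an operator *$(\kappa,\ell)$-invariant*. The number of cells of size $\ell$ in the box is
$$
r:=\prod_{i=1}^d n_i/\ell_i .
$$

Alger, Rao, Myers, Bui-Thanh, and Ghattas [1] proposed local translation invariance as the structure that makes high-rank Hessians and Schur complements tractable. They interpolated impulse responses and bounded the Frobenius norm error of the result. Their experiments produced good preconditioners at a cost that was insensitive to the mesh size and to the Péclet number. This raises the question of whether local translation invariance guarantees such a preconditioner, and at what cost.

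With the entrywise notion of invariance used in [1], it does not. Let $\Pi$ project onto half of the Fourier modes, and let $W$ be any positive definite operator on the other half. Then $\Pi+\varepsilon W$ is arbitrarily close to a convolution, but it is as hard to invert as $W$. We prove that with the relative notion (1.1) it does, and we determine the cost up to logarithmic factors. The preconditioner has the form
$$
A^{-1}\approx P:=\sum_{j}F_jB_j^{-1}F_j^*, \tag{1.2}
$$
where the columns of $F_j$ are the Fourier modes in a small box of frequencies, and the matrices $B_j$ are fitted by random probing. On a periodic box, $P$ is itself a product-convolution operator.

Section 2 constructs $P$, and Section 3 explains how to use it. Section 4 proves the upper and lower bounds. Section 5 verifies (1.1) for Schur complements and advection-diffusion Hessians, and Section 6 concludes.

### 1.1. Overview of results

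We assume that bounds $\lambda_-I\preceq A\preceq\lambda_+I$ with $\lambda_->0$ are known, and set
$$
\nu:=\big\lceil\log_2\log_2\max\{4,\lambda_+/\lambda_-\}\big\rceil .
$$
Crude bounds suffice: $\nu\le 6$ whenever $\lambda_+/\lambda_-\le10^{19}$. For fixed $d$, $\kappa$, and failure probability, the results are as follows.

- **Upper bound (Theorem 6).** Given $\kappa$ and $\ell$, we compute $P$ with $\operatorname{cond}(PA)=O(1)$ from $O(r\nu^{d+1}+\nu\log N)$ applications of any $(\kappa,\ell)$-invariant $A$. Applying $P$ costs $O(N(r\nu^d+\log N))$.
- **Adaptive grids (Theorem 7).** Suppose that the energy remains bounded when $f$ is cut up by a given nondegenerate partition of unity and the pieces are translated independently, with arbitrary signs. Then $O(\nu\log(N\nu))$ applications suffice, on any domain and for any number of cells.
- **Lower bound (Theorem 8).** On a periodic cube with $\kappa=2$, every randomized algorithm needs $\Omega(r/\log^{3d}r)$ applications in the worst case to solve one system to relative energy error $1/2$.
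- **Data scalability (Theorem 11).** Consider periodic advection-diffusion with a real-analytic incompressible flow and an observation weight satisfying (5.2). Initial condition inversion with $N$ Fourier modes takes $\operatorname{polylog}(N/\alpha)$ PDE solves and $N\operatorname{polylog}(N/\alpha)$ other operations at fixed accuracy, uniformly in the Péclet number.

All results assume exact arithmetic and exact applications of the operator. We have not optimized constants, and we report no numerical experiments.

### 1.2. Existing work

#### 1.2.1. Low-rank and multilevel methods

Low-rank Hessian approximation [6] requires a number of applications proportional to the number of parameter modes informed by the data. For pure diffusion, fully observed at the final time with $L^2$ regularization, this number is of order $(\mathrm{Pe}\log(1/\alpha))^{d/2}$ on a fine mesh. The multilevel theory of [7] needs a coarse grid that is sufficiently fine relative to $\alpha$. The KKT preconditioner of [5] is proved data scalable under compatibility assumptions between the data and the regularization, which are analyzed there for source inversion with spectral filtering. We know of no earlier bound for advection-diffusion inversion with a nonuniform flow that is both uniform in $\mathrm{Pe}$ and polylogarithmic in $1/\alpha$.

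#### 1.2.2. Convolution interpolation

Approximation rates for product-convolution expansions of smooth kernels are given in [8]. Matrix-free constructions include [1], matrix probing [9], and the point spread function methods of [2, 3, 4]. General bounds on the number of applications needed for near-optimal structured approximation in the Frobenius norm appear in [10]. An additive error bound certifies a preconditioner only when the error is comparable to the smallest eigenvalue. By contrast, (1.1) does not require $A$ to have any accurate structured approximation. For example, it holds with $\kappa=2$ and $r=1$ whenever $I\preceq A\preceq4I$.

When $r=1$ on a periodic box, averaging $A$ over all translations gives a spectrally equivalent convolution. This is the averaging argument of Sz.-Nagy [17], and the average is T. Chan's circulant preconditioner [18]. For $r>1$, the norms of long translations can grow exponentially and the argument fails. We localize it with a band-limited window of the kind constructed by Ingham [19], and then apply additive Schwarz theory [20] in frequency.

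#### 1.2.3. Fitting preconditioners

Jambulapati et al. [11] compute near-optimal preconditioners from a given dictionary of positive semidefinite matrices. See [12, 13] for diagonal and block-diagonal scalings. These works compete with the best member of a family. Our main task is to show that invariance forces a particular small family to contain a good member.

Our fitting step extends Ruiz's equilibration [14] and its matrix-free relatives [15, 16] to overlapping subspaces. Our lower bound embeds the Wishart instances of [23, 24] into invariant operators.

### 1.3. Setting and notation

Let $\mathbf\Omega=\prod_i\{1,\dots,n_i\}$ and $N=|\mathbf\Omega|$. Each coordinate direction is assigned one of three boundary types. The type determines how functions are extended, how translation acts, and which modes diagonalize it.

| Type | Extension | $(T_hf)[x]$ | Modes |
|---|---|---|---|
| Periodic | period $n$ | $f[x+h]$ | $e^{\mathrm i\theta x}$, $\theta\in\frac{2\pi}{n}\{0,\dots,n-1\}$ |
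| Dirichlet | odd about $0$ and $n+1$ | $\frac12(f[x+h]+f[x-h])$ | $\sin\theta x$, $\theta\in\frac{\pi}{n+1}\{1,\dots,n\}$ |
| Neumann | even about $\frac12$ and $n+\frac12$ | $\frac12(f[x+h]+f[x-h])$ | $\cos\theta(x-\frac12)$, $\theta\in\frac{\pi}{n}\{0,\dots,n-1\}$ |

We call the last two types *reflecting*. In $d$ dimensions, $T_h$ is the product of the one-dimensional translations, and the normalized tensor product modes $e_\theta$ form an orthonormal basis. The eigenvalue of $T_h$ on $e_\theta$ is a product of factors $e^{\mathrm ih_i\theta_i}$ (periodic) and $\cos h_i\theta_i$ (reflecting). In particular, $\|T_h\|\le1$.

Unmarked norms are $l^2$ or $L^2$ norms and their operator norms. We also write $\|\cdot\|_A$ for the operator norm induced by the energy norm. The semidefinite order is $\preceq$, and $\operatorname{cond}(PA)$ is the ratio of the extreme eigenvalues of $PA$. We set $\operatorname{sinc}x=(\sin x)/x$. Through Section 4, unspecified constants depend only on $d$.

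The geometric mean of positive definite matrices is
$$
B\,\#\,C:=B^{1/2}(B^{-1/2}CB^{-1/2})^{1/2}B^{1/2}.
$$
It is monotone in both arguments [21, Chapter 4]. For $X\succ0$ and $s,t>0$, the definition gives
$$
B\,\#\,(XB^{-1}X)=X,\qquad (sX)\,\#\,(tX)=\sqrt{st}\,X. \tag{1.3}
$$

Condition (1.1) is preserved by sums of operators. It is also preserved by inversion, since $\|T_h\|_{A^{-1}}=\|T_{-h}\|_A$. If $A$ is $(\kappa,\ell)$-invariant and $A\preceq A'\preceq cA$, then $A'$ is $(\sqrt c\,\kappa,\ell)$-invariant.

## 2. The preconditioner

We choose $J$ subspaces $V_j$ of dimension at most $m$. Let the columns of $F_j$ be an orthonormal basis of $V_j$. The associated additive Schwarz preconditioner is
$$
\overline P:=\sum_jF_jA_j^{-1}F_j^*,\qquad A_j:=F_j^*AF_j .
$$
Forming the $A_j$ column by column would take at least $N$ applications of $A$. We instead estimate all of them from the same few applications.

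### 2.1. Frequency subspaces

For a $(\kappa,\ell)$-invariant operator, let
$$
M_i:=\max\Big\{1,\Big\lfloor\frac{\ell_i}{2\nu\log(3\kappa)}\Big\rfloor\Big\}.
$$
The subspaces are indexed by $j\in\prod_i\mathbb Z/M_i\mathbb Z$. The space $V_j$ is spanned by the modes $e_\theta$ such that, for every $i$, the distance from $\theta_i$ to $2\pi j_i/M_i$ on the circle is less than $3\pi/M_i$. In a reflecting direction we require this of at least one of $\pm\theta_i$.

Each such arc admits at most $6(n_i+1)/M_i+1\le13n_i/M_i$ values of $\theta_i$. Each mode belongs to at most $6^d$ subspaces. Hence
$$
m\le\big(52\nu\log(3\kappa)\big)^d r,\qquad J\le N,\qquad\sum_j\dim V_j\le6^dN. \tag{2.1}
$$
Write $j\sim j'$ if $V_j$ and $V_{j'}$ share a mode. This forces $j_i'$ to lie within $2$ of $\pm j_i$ modulo $M_i$, so each index has at most $10^d$ neighbors.

### 2.2. Subspaces for adaptive grids

In this variant, $\mathbf\Omega$ may be any finite subset of $\mathbb Z^d$. Let $\mathbf U_k$ be boxes of arbitrary sizes and aspect ratios. Let $w_k$ be real weighting functions supported in $\mathbf U_k\cap\mathbf\Omega$, and assume that for some $\vartheta>0$,
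$$
\sum_kw_k^2=1\ \text{ on }\mathbf\Omega,\qquad\|w_k\|^2\ge\vartheta|\mathbf U_k|. \tag{2.2}
$$
Let $(\tau_hf)[x]=f[x+h]$ be the ordinary shift on $\mathbb Z^d$, and identify $w_k$ with multiplication by $w_k$. We replace (1.1) by
$$
\Big\|\sum_k\sigma_k\,w_k\tau_{h_k}w_k\Big\|_A\le\kappa\qquad\text{for all }\sigma_k\in\{\pm1\},\ h_k\in\mathbb Z^d. \tag{2.3}
$$
Unlike (1.1), this condition also limits the coupling between cells.

The subspaces are now the lines spanned by $v_{k,\theta}[x]=w_k[x]e^{\mathrm i\theta\cdot x}$, where $\theta$ runs over the periodic frequencies of $\mathbf U_k$. Thus $m=1$ and $J=\sum_k|\mathbf U_k|\le N/\vartheta$.

### 2.3. Randomized fitting

Each round draws probes whose covariance is the current preconditioner. It then corrects every $B_j$ by a geometric mean.

**Algorithm 1** (Construction of $P$).

*Input:* $f\mapsto Af$, the bases $F_j$, the bounds $\lambda_\pm$, and a failure probability $\delta\in(0,\frac12]$.

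1. Set $q=\lceil C(m+\log(J\nu/\delta))\rceil$ for a sufficiently large absolute constant $C$. Set $B_j=\lambda_+I$ for all $j$.
2. Repeat $\nu$ times:
   - Draw independent standard complex Gaussian vectors $z_{j,s}$, for all $j$ and $s=1,\dots,q$.
   - Compute $y_s=A\sum_jF_jB_j^{-1/2}z_{j,s}$. This takes $q$ applications of $A$.
   - For every $j$, form $\widehat C_j=\frac2q\sum_s(F_j^*y_s)(F_j^*y_s)^*$ and replace $B_j$ by $B_j\,\#\,\widehat C_j$.
3. Return $P=\sum_jF_jB_j^{-1}F_j^*$.

### 2.4. Construction cost

Algorithm 1 applies $A$ to $q\nu$ vectors, in $\nu$ batches. For the subspaces of Section 2.1, one fast Fourier, sine, or cosine transform gives $F_j^*y$ for all $j$. By (2.1), the remaining work is $O(q\nu N(m+\log N))$. For the subspaces of Section 2.2, we use one FFT on each $\mathbf U_k$, and the remaining work is $O(q\nu J\log(2J))$.

## 3. Using the preconditioner

### 3.1. Applying $P$ and solving linear systems

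With the same transforms, applying $P$ costs $O(N(m+\log N))$ in the setting of Section 2.1, and $O(J\log(2J))$ in that of Section 2.2. No global factorization is needed, because $P$ already approximates the inverse. Preconditioned conjugate gradients reaches relative energy error $\varepsilon$ in $O(\sqrt{\operatorname{cond}(PA)}\log(2/\varepsilon))$ iterations.

### 3.2. Sampling

The vector $\sum_jF_jB_j^{-1/2}z_j$ is Gaussian with covariance $P$. If $A$ is a posterior precision operator, this gives proposals whose variance is within a bounded factor of the posterior variance in every direction, whenever the bounds of Section 4 apply with fixed constants.

### 3.3. Product-convolution form

On a periodic box with the subspaces of Section 2.1, $e_{\theta'}^*Pe_\theta$ vanishes unless each $\theta_i'-\theta_i$ is within $6\pi/M_i$ of zero on the circle. Grouping entries by $\xi=\theta'-\theta$ gives
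$$
Pf=\sum_\xi\varphi_\xi*(e^{\mathrm i\xi\cdot x}\cdot f)
$$
for suitable kernels $\varphi_\xi$. This is a product-convolution expansion with $O(r\nu^d\log^d(3\kappa))$ terms.

## 4. Theory

The upper bound has two parts. First we show that $\overline P$ is spectrally equivalent to $A^{-1}$. Lemma 1 controls long translations, Lemma 2 turns a bounded random operator into a stable splitting, and Propositions 3 and 4 apply this to our two families of subspaces. Second, Proposition 5 shows that Algorithm 1 recovers every $A_j$ up to a bounded factor. Theorems 6 and 7 follow, and Theorem 8 gives the lower bound.

**Lemma 1.** *Let $A$ be $(\kappa,\ell)$-invariant. Put $a_i=\log(3\kappa)/\ell_i$ and*
$$
\psi(h)=\prod_{i=1}^d\psi_i(h_i),\qquad\psi_i(t)=\prod_{p=1}^{\nu}\operatorname{sinc}\Big(\frac{2ea_it}{2^p}\Big)^{2^p}.
$$
*Then $\|\psi(h)T_h\|_A\le e^d\kappa$ for all $h\in\mathbb Z^d$. Moreover, $\psi_i(t)=\mathbb Ee^{\mathrm it\zeta_i}$ for a random variable with $|\zeta_i|\le2ea_i\nu$.*

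*Proof.* Let $k(h)=\sum_i\max\{0,\lceil|h_i|/\ell_i\rceil-1\}$. We claim that
$$
\|T_h\|_A\le\kappa(3\kappa)^{k(h)}\le\kappa\exp\Big(\sum_ia_i|h_i|\Big). \tag{4.1}
$$
For $k(h)=0$ this is (1.1). Otherwise choose $i$ with $|h_i|>\ell_i$, and let $g$ be the step of length $\ell_i$ in direction $i$ with the sign of $h_i$. In a periodic direction, $T_h=T_gT_{h-g}$. In a reflecting direction, $T_h=2T_gT_{h-g}-T_{h-2g}$. Both $k(h-g)$ and $k(h-2g)$ are at most $k(h)-1$, and $2\kappa+1\le3\kappa$. Induction proves (4.1).

If $a_i|t|\ge2^{p-1}$, the $p$th factor of $\psi_i(t)$ is at most $e^{-2^p}$. Every factor is at most one. Choosing $p$ with $2^{p-1}\le a_i|t|\le2^p$ when there is one, we obtain
$$
|\psi_i(t)|\le\begin{cases}e^{1-a_i|t|},&a_i|t|\le2^\nu,\\ e^{-2^\nu},&a_i|t|>2^\nu.\end{cases}
$$
If every coordinate of $h$ falls in the first case, (4.1) gives the required bound. Otherwise use $\|T_h\|_A\le(\lambda_+/\lambda_-)^{1/2}\le e^{2^\nu}$.

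Finally, $\operatorname{sinc}(ct)$ is the characteristic function of the uniform distribution on $[-c,c]$. So $\psi_i$ is the characteristic function of a sum of independent uniform variables whose half-widths add up to $2ea_i\nu$. ∎

**Lemma 2.** *Let $Y$ be a random operator with $\|Y\|_A\le\gamma$, let $\phi_j$ be orthonormal scalar random variables, and put $K_j=\mathbb E[\overline{\phi_j}Y]$. Then, for all vectors $f$ and $u_j$,*
$$
\sum_j\|K_jf\|_A^2\le\gamma^2\|f\|_A^2,\qquad\Big\|\sum_jK_ju_j\Big\|_A^2\le\gamma^2\sum_j\|u_j\|_A^2. \tag{4.2}
$$
*Furthermore:*

1. *If $\sum_jK_j=I$ and each $K_j$ maps into $V_j$, then $\overline P\succeq\gamma^{-2}A^{-1}$.*
2. *If $\|\sum_jv_j\|_A^2\le\omega\sum_j\|v_j\|_A^2$ for all $v_j\in V_j$, then $\overline P\preceq\omega A^{-1}$.*

*Proof.* The first inequality in (4.2) is Bessel's inequality for the random vector $Yf$. For the second, write $\sum_jK_ju_j=\mathbb E[Y\sum_j\overline{\phi_j}u_j]$, and use Jensen's inequality and orthonormality.

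The remaining statements are the usual Schwarz estimates. For statement 1, let $g=Af$ and $K_jf=F_jc_j$. Cauchy–Schwarz and (4.2) give
$$
\|f\|_A^2=\sum_j(F_j^*g)^*c_j\le(g^*\overline Pg)^{1/2}\,\gamma\|f\|_A ,
$$
and $\|f\|_A^2=g^*A^{-1}g$. For statement 2, take $v_j=F_jA_j^{-1}F_j^*g$, so that $\sum_j\|v_j\|_A^2=g^*\overline Pg$. Then
$$
g^*\overline Pg=g^*\sum_jv_j\le(g^*A^{-1}g)^{1/2}(\omega\,g^*\overline Pg)^{1/2}.\qquad∎
$$

**Proposition 3.** *Let $A$ be $(\kappa,\ell)$-invariant, and let $\gamma=e^d\kappa$. The subspaces of Section 2.1 satisfy*
$$
\gamma^{-2}A^{-1}\preceq\overline P\preceq100^d\gamma^2A^{-1}.
$$

*Proof.* Let $\operatorname{hat}_M$ be the $2\pi$-periodization of $\max\{0,1-M|\theta|/(2\pi)\}$. Its $M$ translates by multiples of $2\pi/M$ sum to one. Its Fourier series is
$$
\operatorname{hat}_M(\theta)=\sum_{t\in\mathbb Z}p_M(t)e^{\mathrm it\theta},\qquad p_M(t)=\frac1M\operatorname{sinc}^2\Big(\frac{\pi t}M\Big).
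$$
Since $\operatorname{hat}_M(0)=1$, the coefficients $p_M$ form a probability distribution.

Draw $h\in\mathbb Z^d$ with independent coordinates $h_i\sim p_{M_i}$, and set
$$
Y=\psi(h)T_h,\qquad\phi_j=\exp\Big(2\pi\mathrm i\sum_i\frac{j_ih_i}{M_i}\Big).
$$
Lemma 1 gives $\|Y\|_A\le\gamma$. The $\phi_j$ are orthonormal because $\operatorname{hat}_M(2\pi j/M)=0$ for $j\not\equiv0\pmod M$.

The operator $K_j$ is diagonal in the basis $e_\theta$. Its eigenvalue is
$$
\prod_i\mathbb E\operatorname{hat}_{M_i}\big(\pm\theta_i+\zeta_i-2\pi j_i/M_i\big),
$$
where the sign is $+$ in periodic directions and uniformly random in reflecting directions. Summing over $j$ gives $\sum_jK_j=I$.

If $M_i\ge2$, then $|\zeta_i|\le2ea_i\nu\le e/M_i<\pi/M_i$. The $i$th factor therefore vanishes unless $\theta_i$ meets the condition defining $V_j$. If $M_i=1$, that condition is automatic. Thus $K_j$ maps into $V_j$ and vanishes on $V_j^\perp$. Lemma 2 gives the lower bound.

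For $v_j\in V_j$ we have $K_{j'}v_j=0$ unless $j\sim j'$. By (4.2) and the bound on the number of neighbors,
$$
\Big\|\sum_jv_j\Big\|_A^2=\Big\|\sum_{j'}K_{j'}\sum_{j\sim j'}v_j\Big\|_A^2\le\gamma^2\sum_{j'}\Big\|\sum_{j\sim j'}v_j\Big\|_A^2\le100^d\gamma^2\sum_j\|v_j\|_A^2 .
$$
Lemma 2 gives the upper bound. ∎

**Proposition 4.** *Assume (2.2) and (2.3), and let $\gamma=2^d\kappa$. The subspaces of Section 2.2 satisfy*
$$
\gamma^{-2}A^{-1}\preceq\overline P\preceq\vartheta^{-2}\gamma^2A^{-1}.
$$

*Proof.* Let $\tau^{(k)}_s$ be the cyclic shift of $\mathbf U_k$ by $s$. Choose all shifts $s_k$ and signs $\sigma_k$ uniformly and independently, and set
$$
Y=\sum_k\sigma_kw_k\tau^{(k)}_{s_k}w_k,\qquad\phi_{k,\theta}=\sigma_ke^{\mathrm i\theta\cdot s_k}.
$$
A cyclic shift is the sum of $2^d$ ordinary shifts restricted to $\mathbf U_k$, so $\|Y\|_A\le\gamma$. The $\phi_{k,\theta}$ are orthonormal, and
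$$
K_{k,\theta}=v_{k,\theta}v_{k,\theta}^*/|\mathbf U_k|.
$$
These operators sum to $\sum_kw_k^2=I$. Each acts on its own line as multiplication by $\|w_k\|^2/|\mathbf U_k|\ge\vartheta$. Hence every $v_j\in V_j$ equals $K_ju_j$ with $\|u_j\|_A\le\|v_j\|_A/\vartheta$. Both bounds now follow from Lemma 2. ∎

**Proposition 5.** *Suppose that $\overline P\preceq\omega A^{-1}$ with $\omega\ge1$. With probability at least $1-\delta$, Algorithm 1 ends with $A_j\preceq B_j\preceq6\omega A_j$ for every $j$.*

*Proof.* Suppose that a round starts with $A_j\preceq B_j\preceq cA_j$ for all $j$. This holds initially with $c=\lambda_+/\lambda_-$. Let $P$ be the current operator (1.2). Conditionally on earlier rounds, the vectors $F_j^*y_s$, $s=1,\dots,q$, are independent Gaussians with covariance
$$
C_j=F_j^*APAF_j .
$$
Since $F_jB_j^{-1}F_j^*\preceq P\preceq\overline P\preceq\omega A^{-1}$, we have
$$
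A_jB_j^{-1}A_j\preceq C_j\preceq\omega A_j .
$$

The sample covariance of $C(m+\log(1/\delta'))$ Gaussian vectors in dimension at most $m$ lies between $\frac12$ and $\frac32$ times the true covariance, except with probability $\delta'$ [22, Section 4.7]. Thus $C_j\preceq\widehat C_j\preceq3C_j$ for all $j$, except with probability $\delta/\nu$. Monotonicity and (1.3) then give
$$
A_j=B_j\,\#\,(A_jB_j^{-1}A_j)\preceq B_j\,\#\,\widehat C_j\preceq(cA_j)\,\#\,(3\omega A_j)=\sqrt{3\omega c}\,A_j .
$$
Each round therefore replaces $c$ by $\sqrt{3\omega c}$. After $\nu$ rounds, $c\le3\omega(\lambda_+/\lambda_-)^{2^{-\nu}}\le6\omega$. ∎

**Theorem 6.** *Let $A$ be $(\kappa,\ell)$-invariant on a box with any combination of the three boundary types, and let $\kappa$, $\ell$, and $\lambda_\pm$ be given. With the subspaces of Section 2.1, Algorithm 1 uses*
$$
O\big(r\nu^{d+1}\log^d(3\kappa)+\nu\log(N/\delta)\big)
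$$
*applications of $A$. With probability at least $1-\delta$, it returns $P\succ0$ with $\operatorname{cond}(PA)=O(\kappa^6)$.*

**Theorem 7.** *Assume (2.2) and (2.3), and let the weights and $\lambda_\pm$ be given. With the subspaces of Section 2.2, Algorithm 1 uses $O(\nu\log(N\nu/(\vartheta\delta)))$ applications of $A$. With probability at least $1-\delta$, it returns $P\succ0$ with $\operatorname{cond}(PA)=O(\kappa^6\vartheta^{-4})$.*

*Proof of Theorems 6 and 7.* Propositions 3 and 4 give $\gamma^{-2}A^{-1}\preceq\overline P\preceq\omega A^{-1}$, with $\omega=100^d\gamma^2$ and $\omega=\vartheta^{-2}\gamma^2$, respectively. Proposition 5 gives $\overline P/(6\omega)\preceq P\preceq\overline P$. Hence $\operatorname{cond}(PA)\le6\omega^2\gamma^2$. The number of applications is $q\nu$, and Section 2 bounds $m$ and $J$. ∎

The factor $r$ in Theorem 6 is necessary up to logarithms, whatever form the solver takes.

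**Theorem 8.** *Consider a periodic cube with $n_i=n$ and $\ell_i=\ell$, where $r=(n/\ell)^d$ exceeds a constant. Suppose that a randomized adaptive algorithm uses at most $q$ applications of $A$. Suppose also that, for every $(2,\ell)$-invariant $A$ and every $g$, it returns $x$ with*
$$
\|x-A^{-1}g\|_A\le\tfrac12\|A^{-1}g\|_A
$$
*with probability at least $2/3$. Then $q=\Omega(r/\log^{3d}r)$. This remains true if the algorithm is promised spectral bounds with $\nu=O(\log\log r)$.*

*Proof.* Set
$$
L=\lceil2\log_2r\rceil+2,\qquad p=\Big\lfloor\frac{n}{50d\ell L^2}\Big\rfloor,\qquad k=p^d .
$$

**1. Embedding an arbitrary matrix.** Let $W$ be a real $k\times k$ matrix with $0\preceq W\preceq I$. Let $E$ be the span of the modes $\theta=2\pi\xi/n$ with $\xi\in\{0,\dots,pL-1\}^d$. Divide these frequencies into $k$ cubes of side $L$, and put $z=\xi/(pL^2)\in[0,1/L]^d$.

On each cube, the Fourier coefficients of $f\in E$ agree with a unique polynomial in $z$ of degree less than $L$ in each variable. For $\beta\in\{0,\dots,L-1\}^d$, let $y_\beta\in\mathbb C^k$ list the coefficients of $z^\beta$ on the $k$ cubes. Define
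$$
\|f\|_A^2=\sum_\beta y_\beta^*\big(W+4^{|\beta|_\infty+1-L}I\big)y_\beta\qquad(f\in E),
$$
and extend $A$ by the identity on $E^\perp$.

Let $X_i$ multiply the Fourier coefficients by $z_i$. On the blocks with $\beta_i<L-1$, it raises $\beta_i$ by one. This increases the weight by at most a factor of four, so this part of $X_i$ has energy norm at most $2$.

On the blocks with $\beta_i=L-1$, we must reduce $z_i^L$. On each cube, $z_i$ takes $L$ values in $[0,1/L]$. Expanding the monic polynomial with these roots gives
$$
z_i^L=\sum_{s<L}c_sz_i^s,\qquad|c_s|\le\binom LsL^{s-L}.
$$
The source blocks have weight at least $I$, and all blocks have weight at most $2I$. This part of $X_i$ therefore has energy norm at most $\sqrt2\,((1+1/L)^L-1)<3$.

Thus $\|X_i\|_A\le5$. On $E$ we have $T_h=\exp(2\pi\mathrm i\,pL^2n^{-1}\sum_ih_iX_i)$. For $|h_i|\le\ell$, its energy norm is at most $e^{\pi/5}<2$. On $E^\perp$ it is an isometry. So $A$ is $(2,\ell)$-invariant.

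The change of variables $f\mapsto(y_\beta)$ does not depend on $W$. One application of $A$ can therefore be simulated with $2L^d$ real applications of $W$. By Lagrange interpolation, this change of variables and its inverse have norm $\exp(O(\log^2r))$. This gives spectral bounds that are independent of $W$ and have $\nu=O(\log\log r)$.

**2. A solver detects singularity.** Let $\mu=4^{1-L}\le1/(4k^4)$. Choose $g\in E$ such that $g^*f$ is the first entry of $y_0$. Then
$$
g^*A^{-1}g=\big[(W+\mu I)^{-1}\big]_{11}.
$$
By Cauchy–Schwarz, a successful output satisfies $|g^*x-g^*A^{-1}g|\le\frac12g^*A^{-1}g$.

Take $W=GG^T/(9k)$, where $G$ is a standard real Gaussian $k\times k'$ matrix and $k'\in\{k,k-1\}$. Each of the following holds with probability $1-o(1)$ as $r\to\infty$.

- We have $W\preceq I$.
- If $k'=k$, then $g^*A^{-1}g\le[W^{-1}]_{11}\le k^2$, because $[W^{-1}]_{11}$ is distributed as $9k/\chi_1^2$.
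- If $k'=k-1$, then $g^*A^{-1}g\ge u_1^2/\mu\ge4k^2$, where $u$ is the uniformly distributed unit null vector of $W$.

Testing whether $|g^*x|\le\frac32k^2$ thus distinguishes the two cases with advantage at least $1/3-o(1)$.

**3. Few applications cannot detect singularity.** We use the Wishart conditioning argument of [23, 24]. Fix the algorithm's random choices, and rotate its first query to the first coordinate vector. The first column of $GG^T$ is then $(s,\sqrt s\,w)$, where $s\sim\chi^2_{k'}$ and $w$ is an independent standard Gaussian vector. The Schur complement is an independent Wishart matrix of size $k-1$ with $k'-1$ degrees of freedom. Both facts follow by splitting the other rows of $G$ into components parallel and orthogonal to the first row.

Any later query can be answered from $(s,w)$ and one query to this Schur complement. By induction, the answers to $Q$ queries are a function of independent variables $s_t\sim\chi^2_{k'-t}$, $0\le t<Q$, and standard Gaussian vectors. The function is the same for both values of $k'$.

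The density of $\chi^2_{v+1}$ relative to $\chi_v^2$ is $\sqrt s/\mathbb E\sqrt s$, with the expectation taken under $\chi^2_v$. The Gaussian Poincaré inequality gives $\operatorname{Var}\sqrt s\le1$. The Kullback–Leibler divergence is therefore at most
$$
\frac{\operatorname{Var}\sqrt s}{(\mathbb E\sqrt s)^2}\le\frac1{v-1}.
$$
For $Q\le k/10$, the divergences sum to at most $1/9+o(1)$. Pinsker's inequality bounds the advantage by $1/\sqrt{18}+o(1)$, which contradicts Step 2 for large $r$. Hence $2L^dq>k/10$, and $k=\Omega(r/L^{2d})$ finishes the proof. ∎

## 5. Examples

We verify (1.1) for versions of the two PDE examples in [1].

### 5.1. Interface Schur complements with rough coefficients

**Problem setup.** Consider the grid $\prod_i\{0,\dots,n_i+1\}\times\{-n_z,\dots,n_z\}$, with a coefficient $a_e>0$ on each nearest-neighbor edge $e$. For $u$ vanishing on the boundary, let
$$
\mathcal E(u)=\sum_{e=\{x,y\}}a_e|u[x]-u[y]|^2 .
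$$
The Schur complement $S$ on the interface $z=0$ is given by $\|f\|_S^2=\min\{\mathcal E(u):u|_{z=0}=f\}$.

Assume that $a_e\le\kappa^2a_{e'}$ whenever $e'$ is a translate of $e$, parallel to the interface, by at most $\ell_i$ in each direction $i$. There is no restriction on the anisotropy or on the variation normal to the interface.

**Results.**

**Proposition 9.** *Under this assumption, $S$ is $(\kappa,\ell)$-invariant with Dirichlet boundary type, so Theorem 6 applies to it.*

*Proof.* Reflect $u$ oddly and $a$ evenly across the lateral faces. The energy over one period is $2^d\mathcal E(u)$. Folding back into the box does not increase coordinate distances, so the extended coefficient satisfies the same assumption. Each horizontal shift with $|h_i|\le\ell_i$ therefore has norm at most $\kappa$ in the periodic energy.

Apply $T_h$ to each layer of $u$. The extension of the result is an average of such shifts, so $\mathcal E(T_hu)\le\kappa^2\mathcal E(u)$. If $u$ is the minimizing extension of $f$, then $T_hu$ extends $T_hf$. Hence $\|T_hf\|_S\le\kappa\|f\|_S$. ∎

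### 5.2. Advection-diffusion inverse problem Hessian

**Problem setup.** On the torus $(\mathbb R/2\pi\mathbb Z)^d$, let $G_tf=u(t)$ solve
$$
\partial_tu+v\cdot\nabla u=\mathrm{Pe}^{-1}\Delta u,\qquad u(0)=f,\qquad0\le t\le1 .
$$
The real velocity field $v(t,x)$ is divergence-free. We assume that it extends to a bounded continuous function on $[0,1]\times\{|\operatorname{Im}x|<\sigma_0\}$, holomorphic in $x$, for some $\sigma_0>0$.

Regularized least squares estimation of $f$ has the Hessian $H$ defined by
$$
\|f\|_H^2=\int_{[0,1]}\|\rho(t,\cdot)\,G_tf\|^2\,d\mu(t)+\alpha\|(I-\Delta)^{\beta/2}f\|^2. \tag{5.1}
$$
Here $\beta\ge0$ is fixed, $0<\alpha\le1/3$, and $\mu$ is any probability measure of observation times. Put $b=\log(1/\alpha)$. The observation weight $\rho$ is any Borel function satisfying
$$
0\le\rho\le1,\qquad\rho(t,x)\le2\rho(t,y)\quad\text{whenever }|x-y|\le b^{-2}. \tag{5.2}
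$$
For example, $\rho=2^{-b^2\operatorname{dist}(x,\Gamma_t)}$ describes sensing near an arbitrary moving set $\Gamma_t$. This weight is below $\alpha$ at distances greater than $2/b$ from the set.

We restrict $f$ to the $N=n^d$ Fourier modes of a regular grid with $n$ points per side, and identify it with its grid values. Then $T_h=\tau_{2\pi h/n}$, where now $(\tau_yf)(x)=f(x+y)$. Each application of $H$ takes one forward and one adjoint PDE solve. We may use $\lambda_-=\alpha$ and $\lambda_+=1+\alpha(1+dn^2)^\beta$, so that $\nu=O(1+\log\log(N/\alpha))$.

**Results.** The main step is the following estimate. We prove it by propagating invariance backward from the observation time. Invariance under translation and invariance under modulation must be propagated together, since each is needed to control the other.

**Proposition 10.** *There is a constant $c\in(0,1)$, depending only on $d$ and $v$, such that the following hold whenever $0<t\le\min\{1,c\,\mathrm{Pe}\,b^{-4}\}$.*

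1. *For $|y|\le cb^{-2}$ and all $f\in L^2$,*
$$
\|\rho(t,\cdot)G_t\tau_yf\|^2+\alpha\|f\|^2\le81\big(\|\rho(t,\cdot)G_tf\|^2+\alpha\|f\|^2\big).
$$
2. *If $f$ has no Fourier modes with $|\xi|\le c^{-1}b\sqrt{\mathrm{Pe}/t}$, then $\|G_tf\|^2\le\alpha\|f\|^2$.*

*Proof.* All constants in this proof depend only on $d$ and $v$. Put $\epsilon=\sqrt{t/\mathrm{Pe}}$. We take
$$
\Lambda=C_1b,\qquad\eta=c_1\Lambda^{-2},\qquad\epsilon\le c_2\eta,
$$
with $C_1$ sufficiently large and then $c_1,c_2$ sufficiently small. The last inequality is ensured by taking $c$ small.

**1. Lagrangian coordinates.** Let $X_t$ be the flow of $v$, which preserves volume. The function $s\mapsto u(st)\circ X_{st}$, $0\le s\le1$, solves $\partial_sw=-L(s)w$, where
$$
L=Z^*aZ,\qquad Z=-\mathrm i\epsilon\nabla,\qquad a(s,\cdot)=(DX_{st}^TDX_{st})^{-1}.
$$
By Gronwall's inequality, the flow extends holomorphically to a fixed smaller strip, with bounded derivative there. Since $\det DX_{st}=1$, the entries of $a$ are polynomials in those of $DX_{st}$. Hence there are constants $a_0,\sigma>0$ such that $a$ and its Fourier coefficients satisfy
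$$
a\succeq a_0I,\qquad|\widehat a(s,k)|\le Ce^{-\sigma|k|}. \tag{5.3}
$$

Let $S(s,s')$ be the propagator of this equation, and write $S=S(1,0)$ and $\varrho=\rho(t,X_t(\cdot))$. Then $\|G_tf\|=\|Sf\|$ and $\|\rho(t,\cdot)G_tf\|=\|\varrho Sf\|$. Since $X_t$ is Lipschitz, $\varrho(x)\le2\varrho(y)$ for $|x-y|\le\eta$.

**2. Reduction to a bounded generator.** Fix a cutoff $\chi:\mathbb R^d\to[0,1]$ of Gevrey order two, equal to one on the unit ball and supported in the ball of radius two. Define
$$
\Pi=\chi(Z/\Lambda),\qquad\widetilde L=\Pi L\Pi+\Lambda^2(I-\Pi^2).
$$
The operator $\widetilde L$ is bounded and nonnegative. Let $\widetilde S(s,s')$ be its propagator and $\widetilde S=\widetilde S(1,0)$. We show that
$$
\|S-\widetilde S\|\le\sqrt\alpha, \tag{5.4}
$$
using exponential Fourier weights in the manner of Foias and Temam [25].

Let $\phi$ be real and $1$-Lipschitz, and let $W=e^{\phi(Z)}$. Conjugation by $W$ changes multiplication by $e^{\mathrm ik\cdot x}$ by at most $e^{\epsilon|k|}-1$ in norm. By (5.3),
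$$
\|WaW^{-1}-a\|\le C\epsilon\le a_0/2. \tag{5.5}
$$
Put $p(\zeta)=\min\{|\zeta|,\Lambda\}$ and $c_0=\min\{1,a_0/2\}$. For bounded $\phi$ and $L'\in\{L,\widetilde L\}$, it follows that
$$
\operatorname{Re}\langle WL'W^{-1}f,f\rangle\ge c_0\|p(Z)f\|^2. \tag{5.6}
$$

Take $\phi=sp$. Along a solution $w$ of either equation, (5.6) and $p-c_0p^2\le1/(4c_0)$ give $\partial_s\|Ww\|^2\le\|Ww\|^2/(2c_0)$. The same argument applies to the adjoint evolution. If $Q$ projects onto the modes with $|\epsilon\xi|\le\Lambda/2$, we obtain
$$
\|(I-Q)S\|+\|(I-Q)\widetilde S\|+\|S(I-Q)\|\le Ce^{-\Lambda/2}. \tag{5.7}
$$
The bound on the last term proves statement 2.

Now let $g=Qg$ with $\|g\|=1$, and put $V(s)=\widetilde S(1,s)^*g$. Apply (5.6) with $\phi=\min\{|\zeta|,R\}$ and let $R\to\infty$. This gives $\|e^{|Z|}V(s)\|\le e^{\Lambda/2}$. We have
$$
(L-\widetilde L)V=(I-\Pi)Z^*aZV+\Pi Z^*aZ(I-\Pi)V-\Lambda^2(I-\Pi^2)V .
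$$
The last two terms involve only modes of $V$ with $|\epsilon\xi|\ge\Lambda$, so their norms are at most $C\Lambda^2e^{-\Lambda/2}$. With $W=e^{3|Z|/4}$, the first term equals
$$
\big[(I-\Pi)Z^*W^{-1}\big]\,\big[WaW^{-1}\big]\,\big[WZV\big].
$$
By (5.5), its norm is at most $C\Lambda e^{-3\Lambda/4}e^{\Lambda/2}$. Duhamel's formula now gives
$$
|\langle(S-\widetilde S)f,g\rangle|=\Big|\int_0^1\langle S(s,0)f,(L-\widetilde L)V(s)\rangle\,ds\Big|\le C\Lambda^2e^{-\Lambda/4}\|f\|.
$$
Together with (5.7), this proves (5.4) when $C_1$ is large.

**3. Propagating invariance.** For $0\le s\le1$, define a Hilbert norm by
$$
\|f\|_s^2=\|\varrho\,\widetilde S(1,s)f\|^2+\alpha\|f\|^2 ,
$$
and use the same symbol for its operator norm. Fix an integer $K\ge(2\log4)/\sigma$. Let $\mathcal U$ consist of the translations $\tau_y$ with $|y|\le\eta$ and the multiplications by $e^{\mathrm ik\cdot x}$ with $k\in\mathbb Z^d$, $|k|_\infty\le K$. Put
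$$
\Theta(s)=\sup_{U\in\mathcal U}\|U\|_s .
$$
Every $U\in\mathcal U$ is unitary on $L^2$ and satisfies $\|\varrho Uf\|\le2\|\varrho f\|$. Hence $\Theta(1)\le2$. The function $\Theta$ is continuous, because $|\partial_s\|f\|_s^2|\le2\alpha^{-1}\|\widetilde L\|\,\|f\|_s^2$. We claim that
$$
\Theta\le4\ \text{ on }[s_0,1]\quad\Longrightarrow\quad\Theta(s_0)\le3. \tag{5.8}
$$
By continuity, this will give $\Theta(0)\le3$.

Assume the left side of (5.8), and let $s\in[s_0,1]$. Composing modulations gives
$$
\|e^{\mathrm ik\cdot x}\|_s\le4^{1+|k|/K}\le4e^{\sigma|k|/2}.
$$
Summing Fourier series with (5.3) shows that, as multiplication operators, the entries of $a$ satisfy
$$
\|a_{ij}\|_s\le C,\qquad\|\tau_y^*a_{ij}\tau_y-a_{ij}\|_s\le C|y|. \tag{5.9}
$$

Composing translations gives $\|\tau_y\|_s\le4e^{2|y|/\eta}$. We also have $\|\tau_y\|_s\le\sqrt{2/\alpha}\le e^\Lambda$. Combining the two bounds,
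$$
\|\tau_y\|_s\le4\exp\sqrt{2\Lambda|y|/\eta}\qquad\text{for all }y\in\mathbb R^d .
$$

Let $g$ be one of the functions $g_0=\chi^2$ and $g_i(\zeta)=\zeta_i\chi(\zeta)$. These are compactly supported Gevrey functions of order two, so $g(\zeta)=\int\widehat g(z)e^{\mathrm iz\cdot\zeta}dz$ with $|\widehat g(z)|\le Ce^{-c_3\sqrt{|z|}}$. Therefore
$$
g(Z/\Lambda)=\int\widehat g(z)\,\tau_{\epsilon z/\Lambda}\,dz,\qquad\|\tau_{\epsilon z/\Lambda}\|_s\le4e^{\sqrt{2c_2|z|}} .
$$
Conjugation by $e^{\mathrm ik\cdot x}$ multiplies the integrand by $e^{\mathrm i\epsilon k\cdot z/\Lambda}$. Once $\sqrt{2c_2}\le c_3/2$, it follows that for $|k|_\infty\le K$,
$$
\|g(Z/\Lambda)\|_s\le C,\qquad\|e^{-\mathrm ik\cdot x}g(Z/\Lambda)e^{\mathrm ik\cdot x}-g(Z/\Lambda)\|_s\le C\epsilon/\Lambda. \tag{5.10}
$$

The generator is built from exactly these operators:
$$
\widetilde L=\Lambda^2\Big(\sum_{i,j=1}^dg_i(Z/\Lambda)\,a_{ij}\,g_j(Z/\Lambda)+I-g_0(Z/\Lambda)\Big).
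$$
Translations commute with the Fourier multipliers, and modulations commute with the $a_{ij}$. So for each $U\in\mathcal U$, (5.9) and (5.10) show that $D(s):=U^*\widetilde LU-\widetilde L$ satisfies
$$
\|D(s)\|_s\le C\Lambda^2(\eta+\epsilon/\Lambda)\le1/4 .
$$

Let $w(s)=U^*\widetilde S(s,s_0)Uf$. Its $L^2$ norm is nonincreasing, and
$$
\partial_s\big(\widetilde S(1,s)w(s)\big)=-\widetilde S(1,s)D(s)w(s).
$$
Hence $\partial_s\|w\|_s^2\le2\|Dw\|_s\|w\|_s\le\frac12\|w\|_s^2$, and so $\|w(1)\|_1^2\le\sqrt e\,\|f\|_{s_0}^2$. Finally,
$$
\|Uf\|_{s_0}^2=\|\varrho Uw(1)\|^2+\alpha\|f\|^2\le(4\sqrt e+1)\|f\|_{s_0}^2\le9\|f\|_{s_0}^2 .
$$
This proves (5.8).

**4. Returning to $S$.** By (5.4), each of $\|f\|_0^2$ and $\|\varrho Sf\|^2+\alpha\|f\|^2$ is at most three times the other. Since $\Theta(0)\le3$, statement 1 follows with constant $3\cdot9\cdot3$. ∎

**Theorem 11.** *Assume the setup above, including analyticity of the incompressible flow and condition (5.2). For every $\mathrm{Pe}>0$ and $\varepsilon\in(0,1)$, a linear system with $H$ can be solved to relative energy error $\varepsilon$, with probability at least $1-\delta$, using*
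$$
O\big(b^{2d}\nu^{d+1}+\nu\log(N/\delta)+b^{3d}+\log(2/\varepsilon)\big)
$$
*forward and adjoint PDE solves and $N\operatorname{polylog}(N/(\alpha\delta\varepsilon))$ other operations. If $\mathrm{Pe}\ge b^4/c$, the term $b^{3d}$ can be omitted and the computed preconditioner satisfies $\operatorname{cond}(PH)=O(1)$. The constants depend only on $d$, $v$, and $\beta$.*

*Proof.* Let $\ell_i=\lfloor cb^{-2}n/(2\pi)\rfloor$. If this is zero, then $N=O(b^{2d})$, and we form and invert $H$ directly. Otherwise $r=O(b^{2d})$.

Let $t_0=\min\{1,c\,\mathrm{Pe}\,b^{-4}\}$, and let $H_0$ be (5.1) with the integral restricted to $t\le t_0$. Statement 1 of Proposition 10 also holds at $t=0$, by (5.2). Integrate it over $[0,t_0]$. What remains of the regularization is nonnegative and translation-invariant, so $H_0$ is $(9,\ell)$-invariant.

Each application of $H_0$ takes one forward and one adjoint solve. Theorem 6 gives $P$ with $\operatorname{cond}(PH_0)=O(1)$, at a cost covered by the first two terms. If $\mathrm{Pe}\ge b^4/c$, then $H_0=H$, and conjugate gradients needs $O(\log(2/\varepsilon))$ iterations.

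Otherwise $t_0=c\,\mathrm{Pe}\,b^{-4}$. For $t\ge t_0$ we have $\|G_tf\|\le\|G_{t_0}f\|$. Statement 2 of Proposition 10 then gives $\|f\|_H^2\le2\|f\|_{H_0}^2$ whenever $f$ has no modes with $|\xi|\le c^{-3/2}b^3$. These $f$ form a subspace of codimension $O(b^{3d})$.

Since also $H\succeq H_0$, the min-max principle places all but $O(b^{3d})$ eigenvalues of $PH$ in the interval $[\lambda_{\min}(PH_0),2\lambda_{\max}(PH_0)]$. The remaining eigenvalues $\lambda$ lie above it, so each factor $1-x/\lambda$ is bounded by one on the interval. Multiplying the usual Chebyshev residual polynomial by these factors shows that conjugate gradients needs $O(b^{3d}+\log(2/\varepsilon))$ iterations. The operation count follows from Sections 2.4 and 3.1. ∎

## 6. Conclusions

For positive definite operators satisfying (1.1) with bounded $\kappa$, the number of cells $r$ bounds the cost of matrix-free preconditioning up to logarithmic factors. On periodic cubes this dependence on $r$ is sharp up to logarithms. The mesh size enters through $\log N$, and the condition number enters through its double logarithm. For periodic advection-diffusion with analytic incompressible flow and weights satisfying (5.2), this gives a rigorous counterpart of the Péclet-independent cost observed in [1].

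Theorem 11 does not cover the exact experiment of [1], which observes a trace on a boundary segment, and it does not cover observation windows with sharp edges. Our algorithms also take the cell sizes, or the adaptive grid, as input. It remains open to treat sharp windows and to discover an adaptive grid with a guarantee in the energy norm.
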